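# Stochastic Linear Programs and Maximum Flows under Bounded Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much independence is needed in a *stochastic linear program*, where each constraint is active with its own arbitrary probability. We show that polylogarithmic independence is as good as full independence, up to a small change in the probabilities. Consider $m$ normalized constraints over $[0,1]^d$ whose activations are only $k$-wise independent, for a suitable $k=O(\delta^{-4}\log^{11}((m+d)/\eta))$. Up to a tolerance $\eta$ in the constraints and in the probability, the chance of feasibility lies between those of two fully independent models, in which the odds of each constraint are multiplied by $e^{\delta}$ and by $e^{-\delta}$.

This gives a deterministic quasi-polynomial-time approximation scheme for the expected optimum of every covering program with independently active constraints, in any dimension and with no change in the probabilities. It also gives a deterministic quasi-polynomial-time algorithm for the expected maximum flow, with any fixed relative error and any fixed change in the odds, when survival probabilities are at least inverse polynomial. For undirected two-terminal connectivity, logarithmic independence suffices. Examples show that logarithmic independence is necessary, and that the main theorem fails without the change in probabilities.

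## 1 Introduction

The input to an optimization problem is often settled only after the planning is done: a link may be down, or a customer may not call. Kamousi and Suri [17] studied a basic model of this situation, in which every node or edge of a network, or every constraint of a linear program, is present with an independent and arbitrary probability. They proved that the expected minimum spanning tree cost, the expected maximum flow and the expected optimum of a linear program are all $\#P$-hard to compute. For linear programs they gave an exact algorithm exponential in the dimension, and a sampling algorithm for the probability of feasibility. In this paper, we ask what can be computed in general dimension *without sampling*.

Suppose the random input is a vector $x\in\{0,1\}^n$ of *coins*, where $x_i=1$ with probability $p_i$. We write $\Pr_p$ and $\mathbb E_p$ when the coins are fully independent. A distribution $D$ is *$k$-wise independent with marginals $p$* if every $k$ coins have the same joint law as under $\Pr_p$. For small $k$, such distributions can have small support, and we can solve every instance in the support. The difficulty is that a path, a cut or a basis may involve far more than $k$ coins.

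We overcome this by allowing a small error in the probabilities. For $\delta\in(0,1)$, define

$$p_i^{\pm}=\frac{p_ie^{\pm\delta}}{1-p_i+p_ie^{\pm\delta}}.$$

This multiplies the odds of each coin by $e^{\pm\delta}$, and changes both $p_i$ and $1-p_i$ by a factor of at most $e^\delta$. Failure probabilities are usually estimated from data, so an error of this kind is often present already. Throughout, $\eta$ and $\epsilon$ also lie in $(0,1)$, and inputs to algorithms are rational.

### 1.1 Our Results

Our main result, Theorem 3.1, applies to every stochastic linear program with bounded variables. After the program is normalized, its probability of feasibility under polylogarithmic independence is bracketed by the probabilities under $p^+$ and $p^-$, up to a tolerance $\eta$. The independence needed is polynomial in $1/\delta$ and only polylogarithmic in the size of the program and in $1/\eta$. Consequently, one explicit list of quasi-polynomially many scenarios serves all programs of a given size with given probabilities.

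We then derive deterministic algorithms. For directed or undirected networks with arbitrary capacities, we compute a number $r$ with

$$(1-\epsilon)\,\mathbb E_{p^-}[\text{max-flow}]\le r\le \mathbb E_{p^+}[\text{max-flow}].$$

The time is quasi-polynomial for fixed $\epsilon,\delta$ when nonzero survival probabilities are at least inverse polynomial. The expected flow itself may be exponentially small.

For covering programs with independently active constraints, the perturbation can be removed. We obtain a $(1\pm\epsilon)$-approximation of the expected optimum in quasi-polynomial time for fixed $\epsilon$, with arbitrary nonnegative coefficients and arbitrary probabilities. The same holds for the expected maximum-weight matching under edge failures. We also approximate the expected length of the optimal tour of stochastic points in any metric within $3/2+\epsilon$, in quasi-polynomial time.

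For undirected two-terminal connectivity, a simpler argument needs only $O(\delta^{-1}\log(m/\eta))$-wise independence. It also gives bounds, with an additive error, for the stochastic MST in general graphs with one permanent node.

### 1.2 Related Work

Most approximation schemes in this model are randomized. Kamousi, Chan and Suri [16] gave one for the metric MST, along with a deterministic scheme in the plane, and Huang and Li [14] treated further problems on stochastic points. Feng, Fu and Guo [11] recently gave a fully polynomial randomized scheme for two-terminal reliability, which Chen and Liu [7] extended to disjoint paths. These algorithms are faster than ours and do not perturb the probabilities. For the expected metric tour, the deterministic $O(\log n)$ factor of [17] can be reduced to a constant using a priori tours [25]. We know of no earlier deterministic scheme for the expected optimum of a general covering program.

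Polylogarithmic independence fools DNF formulas [3] and constant-depth circuits [5]. Bounded independence has been studied for random graphs [1], for percolation [4], and for edge sampling that preserves spectra or connectivity [8, 24]. Our bounds apply to every network and every vector of probabilities. There are also pseudorandom generators for polytopes with few facets [22], and a deterministic scheme for the expected maximum of explicitly listed Gaussian linear forms [19]. In our setting the solution is chosen after the coins are seen, so the relevant polytope is a projection and may have exponentially many facets.

Our proof draws on several known ideas. Slightly raising all probabilities is the *sprinkling* method of percolation theory [13]. Solutions that are polynomials in the random data are known as polynomial decision rules [2]. Potechin [23] used Fourier analysis of functions attached to network nodes to prove monotone lower bounds. Replacing slack functions by juntas or low-degree squares is central to lower bounds for extended formulations [6, 18]. Lemma A.1 is a Gaussian form of the heat-smoothing estimates of [10, 20], proved by the conformal mapping method of [10].

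## 2 Connectivity and the Stochastic MST in General Graphs

We begin with a case that shows the method in its simplest form. Let $G$ be an undirected graph with $m$ edges, in which each node and each edge has a coin. An edge is *open* if it and both its endpoints are active. Let $o_e(x)$ be the indicator that $e$ is open. For distinct nodes $s,t$, write $s\sim t$ if an open path joins them.

**Theorem 2.1.** *If $D$ is $k$-wise independent with marginals $p$, and $k\ge 4\delta^{-1}\ln(2m/\eta)+5$, then*

$$\Pr_{p^-}[s\sim t]-\eta\ \le\ \Pr_D[s\sim t]\ \le\ \Pr_{p^+}[s\sim t]+\eta.$$

Couple vectors $x^-\le x\le x^+$ with marginals $p^-,p,p^+$, independently across coordinates. Let $x'$ be either $x^+$ or $x^-$. For a function $g$ of $x'$, put $Ug(x)=\mathbb E[g(x')\mid x]$. Let $\Pi g$ be the orthogonal projection of $Ug$, under $\Pr_p$, onto the polynomials of degree at most $K$. The proof of the following lemma is in the appendix.

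**Lemma 2.2.** *We have $\mathbb E\,\Pi g=\mathbb E\,g$, $\|\Pi g\|_2\le\|g\|_2$ and $\|\Pi g-Ug\|_2\le e^{-\delta K/2}\|g\|_2$.*

*Proof of Theorem 2.1.* Take $K=\lceil 2\delta^{-1}\ln(2m/\eta)\rceil$ and $\theta=e^{-\delta K/2}\le\eta/(2m)$. Polynomials of degree at most $2K+3$ have the same mean under $D$ as under $\Pr_p$.

For the upper bound, let $g_v$ indicate that $v$ is in the component of $s$ in $x^+$, with $g_s=1$. If $e=uv$ is open in $x$, it is open in $x^+$, so $o_e\cdot U(g_u-g_v)=0$. Hence $\mathbb E_D[o_e(\Pi g_u-\Pi g_v)^2]\le\theta^2$. Since $\Pi g_s=1$, summing along an open path gives

$$\mathbf 1[s\sim t]\le|\Pi g_t|+\sum_{e=uv}o_e\,|\Pi g_u-\Pi g_v|.$$

Taking norms in $L^2(D)$ gives $\sqrt{\Pr_D[s\sim t]}\le\sqrt{\Pr_{p^+}[s\sim t]}+m\theta$, which implies the upper bound.

For the lower bound, let $\alpha$ indicate that $s\sim t$ in $x^-$, and let $R=\mathbb E\alpha$. Orient the edges. Let $g_e\in\{0,\pm1\}$ be a unit flow along an open $s$-$t$ path of $x^-$, or zero if there is none. An edge closed in $x$ is closed in $x^-$, so as before $\mathbb E_D[(1-o_e)(\Pi g_e)^2]\le\theta^2$.

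By linearity, the signed sum of the $\Pi g_e$ across any $s$-$t$ cut equals $\Pi\alpha$. If $s\not\sim t$ in $x$, some cut has only closed edges, and then $|\Pi\alpha|\le\sum_e(1-o_e)|\Pi g_e|$. By Cauchy–Schwarz,

$$R=\mathbb E_D\Pi\alpha\le\sqrt{R\Pr_D[s\sim t]}+m\theta\le\tfrac12\big(R+\Pr_D[s\sim t]\big)+m\theta.$$

This gives the lower bound. □

**Corollary 2.3.** *Consider a complete graph on $n$ stochastic nodes, with arbitrary edge costs in $[0,C]$ and with node 1 always active. For a suitable $k=O(\delta^{-1}\log(2n/\eta))$, every $k$-wise independent $D$ with marginals $p$ satisfies*

$$e^{-\delta}\,\mathbb E_{p^+}[MST]-\eta C\ \le\ \mathbb E_D[MST]\ \le\ e^{\delta}\,\mathbb E_{p^-}[MST]+\eta C.$$

*Proof.* For $\lambda\in[0,C]$, keep the active nodes and the edges of cost at most $\lambda$. The MST cost is the integral over $\lambda$ of the number of components minus one. That number counts the active nodes $v\ne1$ that are connected to no earlier node.

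Given $x_v=1$, the other coins are $(k-1)$-wise independent. Join the earlier nodes to a new sink and apply Theorem 2.1 with error $\eta/n$. Then multiply by $p_v$, use $e^{-\delta}p_v^+\le p_v\le e^\delta p_v^-$, sum over $v$ and integrate. □

The certificates above satisfy linear *equations*, which survive the projection $\Pi$. Linear programs involve *inequalities*, and $\Pi$ does not preserve signs. We address this in the next section.

## 3 Stochastic Linear Programming

A stochastic linear program has variables $y\in[0,1]^d$ and constraints

$$a_j\cdot y\le b_j,\qquad j=1,\dots,m,$$

scaled so that $\|a_j\|_1+|b_j|\le1$. Any program with bounded variables can be rescaled to this form. Each constraint is attached to a coin and is *active* when that coin is 1. Constraints may share a coin, and a permanent constraint has a coin of probability 1.

The *size* of the program is $N=m+d\ge2$. An instance is *$\eta$-feasible* if some $y\in[0,1]^d$ satisfies $a_j\cdot y\le b_j+\eta$ for all active $j$.

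**Theorem 3.1.** *There is an absolute constant $C$ with the following property. If $D$ is $k$-wise independent with marginals $p$, and $k\ge C\delta^{-4}\log^{11}(N/\eta)$, then every stochastic linear program of size at most $N$ satisfies*

$$\Pr_D[\eta\text{-feasible}]\ \ge\ \Pr_{p^+}[\text{feasible}]-\eta,\tag{1}$$

$$\Pr_D[\text{feasible}]\ \le\ \Pr_{p^-}[\eta\text{-feasible}]+\eta.\tag{2}$$

We construct a candidate solution whose coordinates are low-degree polynomials, and show that its active slacks are close to squares of low-degree polynomials. This closeness is expressed by low-order moments, so it persists under $D$.

### 3.1 The Construction

We first represent the coins by Gaussians. Let $\Phi$ be the standard normal distribution function, let $\psi=\ln(\Phi/(1-\Phi))$, and let $\ell_i=\ln(p_i/(1-p_i))\in[-\infty,\infty]$. For $G\in\mathbb R^n$, define

$$x_i(G)=\mathbf 1[\psi(G_i)\le\ell_i],\qquad x_i^+(G)=\mathbf 1[\psi(G_i)\le\ell_i+\delta].$$

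For a standard Gaussian vector $G$, these have marginals $p$ and $p^+$. Conversely, draw $x$ from $D$, and then draw each $G_i$ independently from its conditional law given $x_i$. The resulting $G_i$ are $k$-wise independent standard Gaussians, and $x(G)=x$. We write $D$ for this lifted distribution too.

Set

$$L=\lceil\ln(10^5N/\eta^5)\rceil,\qquad\sigma=\frac{\delta}{16L},\qquad\rho=\sqrt{1-\sigma^2}.$$

Let $Z$ be an independent standard Gaussian vector, and define the noise operator $T_\rho g(G)=\mathbb E_Z\,g(\rho G+\sigma Z)$. It multiplies the degree-$r$ part of the Hermite expansion of $g$ by $\rho^r$ [21]. Norms in this section refer to the fully independent Gaussian measure.

Let $\Pi g$ now denote the part of $T_\rho g$ of degree at most $\lceil2L/\sigma^2\rceil$. Then

$$\|\Pi g-T_\rho g\|_2\le e^{-L}\|g\|_2.\tag{3}$$

Let $\alpha(G)$ indicate that the instance $x^+(G)$ is feasible. Fix a solution for every feasible instance. Let $Y(G)$ be the solution for $x^+(G)$, or $0$ if there is none. Our candidate solution for the instance $x(G)$ is $\Pi Y/\Pi\alpha$, where $\Pi$ acts on each coordinate.

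### 3.2 The Analysis

We need two lemmas, both proved in the appendix. The first says that the noise almost never removes an active constraint. The second is the main technical step.

**Lemma 3.2.** *For every $i$, $\Pr[x_i(G)=1\text{ and }x_i^+(\rho G+\sigma Z)=0]\le2e^{-L}$.*

**Lemma 3.3.** *Let $L\ge2$ be an integer, let $0<\sigma<1$ and let $\rho=\sqrt{1-\sigma^2}$. For every measurable $g:\mathbb R^n\to[0,1]$, there is a real polynomial $h$ of degree $O(L^7/\sigma^4)$ such that*

$$\|T_\rho g-h^2\|_2\le11e^{-L}.$$

The degree does not depend on $n$, and is polylogarithmic in the inverse error. This lets us take a union bound over all constraints.

*Proof of (1).* Consider the $m+2d$ slack functions

$$b_j\alpha-a_j\cdot Y\quad(j\le m),\qquad Y_l,\quad\alpha-Y_l\quad(l\le d).$$

Each takes values in $[-1,1]$. Let $s$ be one of them, and let $x_i$ be its coin. For the last $2d$ slacks, take a coin that is always 1. Write $s=s_+-s_-$ for the positive and negative parts. Since $s_-$ vanishes whenever $x_i^+=1$, Lemma 3.2 gives

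$$\|x_i\,T_\rho s_-\|_2^2\le\mathbb E[x_i\,T_\rho s_-]\le2e^{-L}.$$

Apply Lemma 3.3 to $s_+$ to obtain $h$. Together with (3), this gives

$$\|x_i(\Pi s-h^2)\|_2\le e^{-L}+11e^{-L}+\sqrt2\,e^{-L/2}\le14e^{-L/2}.$$

The function $x_i(\Pi s-h^2)^2$ is a finite sum of terms that each involve $O(L^7/\sigma^4)=O(L^{11}/\delta^4)$ coordinates. For $C$ large enough, its mean is therefore the same under $D$, and is at most $200e^{-L}$.

Now use $h^2\ge0$, Markov's inequality and a union bound. With $D$-probability at least $1-2N\cdot200e^{-L}\cdot64/\eta^4\ge1-\eta/2$, we have

$$\Pi s\ge-\eta^2/8\quad\text{for every slack }s\text{ whose coin is 1}.\tag{4}$$

Next we bound the denominator. Let $F=\Pr_{p^+}[\text{feasible}]$ and $P=\Pr_D[\Pi\alpha\ge\eta/4]$. Since $\mathbb E_D\Pi\alpha=F$ and $\mathbb E_D(\Pi\alpha)^2\le\|\alpha\|_2^2=F$, Cauchy–Schwarz gives

$$F\le\eta/4+\sqrt{FP}\le\eta/4+(F+P)/2.$$

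Thus $P\ge F-\eta/2$, and with probability at least $F-\eta$ both (4) and $\Pi\alpha\ge\eta/4$ hold.

In that event, by linearity of $\Pi$, the point $\Pi Y/\Pi\alpha$ violates each active constraint and each bound $0\le y_l\le1$ by at most $\eta/2$. Clipping its coordinates to $[0,1]$ changes each $a_j\cdot y$ by at most $\eta/2$. So the instance is $\eta$-feasible. □

*Proof of (2).* Let $A$ be the matrix with rows $a_j$. Consider the following program in $(\lambda,\mu)\in[0,1]^{m+d}$:

$$-A^{T}\lambda-\mu\le0,\qquad b\cdot\lambda+\sum_l\mu_l\le-\eta,\qquad\lambda_j\le0\ \text{ for each inactive }j.$$

Suppose the original instance is not $\eta$-feasible. By the minimax theorem, some probability vector $\lambda$ on the active constraints satisfies $\lambda\cdot(Ay-b)>\eta$ for all $y\in[0,1]^d$. Taking $\mu_l=\max(0,-(A^T\lambda)_l)$ then satisfies the new program.

Conversely, suppose that $(\lambda,\mu)$ violates each new constraint by at most $\kappa$, and that $y$ is feasible for the original instance. Then

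$$\eta-(d+1)\kappa\ \le\ \lambda\cdot(Ay-b)\ \le\ m\kappa,$$

which is impossible for $\kappa=\eta/(2(N+1))$.

After its rows are divided by $N+1$, the new program is a stochastic linear program of size $O(N)$. Its random coins are the $1-x_i$, and $(1-p)^+=1-p^-$. Applying (1) with tolerance $\kappa/(N+1)$, and enlarging $C$, we get

$$\Pr_D[\text{infeasible}]\ge\Pr_{p^-}[\text{not }\eta\text{-feasible}]-\eta.$$

This is (2), and completes the proof of Theorem 3.1. □

### 3.3 A Deterministic Algorithm

**Corollary 3.4.** *Given $p\in[0,1]^n$, $N\ge\max(n,2)$, $\delta$ and $\eta$, we can deterministically construct a list $\Omega$ of $\exp(O(\delta^{-4}\log^{12}(N/\eta)))$ scenarios, in time polynomial in the lengths of the list and the input. The uniform distribution on $\Omega$ satisfies (1) and (2) for every program of size at most $N$ on these coins.*

*Proof.* Choose a prime $q\ge2n/\eta$ with $q=O(n/\eta)$. The values $V_1,\dots,V_n\in\{0,\dots,q-1\}$ of a random polynomial of degree less than $k$ over $\mathbb F_q$, at $n$ distinct points, are uniform and $k$-wise independent [15]. List the $q^k$ scenarios $x_i=\mathbf 1[V_i<p_iq]$.

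If the $\xi_i$ are independent and uniform in $[0,1)$, the coins $\mathbf 1[V_i+\xi_i<p_iq]$ are $k$-wise independent with marginals exactly $p$. They differ from the listed scenario with probability at most $n/q\le\eta/2$. Apply Theorem 3.1 with $\eta/2$. □

In particular, we can compute the fraction $r$ of scenarios in $\Omega$ that are $\eta$-feasible. Applying (1) to the program, and (2) to the constraints $\frac12a_j\cdot y\le\frac12(b_j+\eta)$, gives

$$\Pr_{p^+}[\text{feasible}]-\eta\ \le\ r\ \le\ \Pr_{p^-}[3\eta\text{-feasible}]+\eta.$$

## 4 Stochastic Maximum Flow

Consider a directed or undirected network with $m$ edges and positive capacities $c_e$, in which edge $e$ *survives* with probability $p_e$. Let $\phi$ be the maximum flow from $s$ to $t$ on the surviving edges. We first bound the tails of $\phi$.

**Theorem 4.1.** *For a suitable $k=O(\delta^{-4}\log^{11}(2m/\eta))$, every $k$-wise independent $D$ with marginals $p$ satisfies, for all $\lambda>0$,*

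$$\Pr_D[\phi\ge(1-\eta)\lambda]\ge\Pr_{p^-}[\phi\ge\lambda]-\eta,\qquad\Pr_D[\phi\ge\lambda]\le\Pr_{p^+}[\phi\ge(1-\eta)\lambda]+\eta.$$

*The same holds for an explicit list of $\exp(O(\delta^{-4}\log^{12}(2m/\eta)))$ scenarios that depends only on $p,\delta,\eta$.*

*Proof.* We may assume there are no isolated nodes. Replace each undirected edge by two opposite arcs sharing a coin, so that there are at most $2m$ arcs and $2m$ nodes.

Give each arc a variable $y_e\in[0,1]$. Impose $y_e\le\min(1,c_e/\lambda)$, and also $y_e\le0$ if the arc fails. Require net outflow at least 1 at $s$, and at least 0 at every other node except $t$. This program is feasible exactly when $\phi\ge\lambda$.

Suppose every constraint holds within $\kappa$. Summing the node constraints over the source side of a minimum cut gives $\phi\ge(1-4m\kappa)\lambda$. Now divide the rows by $2m+1$, and apply Theorem 3.1 or Corollary 3.4 to the failure coins, with tolerance $\eta/(12m^2)$. □

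These additive bounds do not by themselves approximate $\mathbb E\phi$, which may be exponentially small or dominated by rare events. The next theorem handles both cases. Delete the edges with $p_e=0$, and let $p_{\min}$ be the smallest remaining probability.

**Theorem 4.2.** *A deterministic algorithm computes a number $r$ such that*

$$(1-\epsilon)\,\mathbb E_{p^-}\phi\ \le\ r\ \le\ \mathbb E_{p^+}\phi.$$

*Its running time is $\exp\big((\delta^{-1}\log\frac{4m}{\epsilon p_{\min}})^{O(1)}\big)$ times a polynomial in the input length.*

Two-terminal reliability is a special case: use unit capacities and attach a new source by one permanent unit edge. For the proof, set

$$\gamma=\frac{\delta}{6(2+\ln(1/p_{\min}))},\qquad\beta=\frac{(2m)^{-1/\gamma}}{m},$$

and let $\eta$ be the largest power of $1/2$ such that

$$\eta\le\beta p_{\min}/8\qquad\text{and}\qquad(2\eta)^\gamma\le\epsilon/(4m^2).$$

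Let $\Omega$ be the list of Theorem 4.1 for the parameters $\delta/2$ and $\eta$. Let $R_c(q)$ be the probability, under independent survival probabilities $q$, that $s$ reaches $t$ using edges of capacity at least $c$. The following lemma estimates rare connections by chaining less rare ones. Its proof is in the appendix.

**Lemma 4.3.** *For each $c$, we can compute from $\Omega$, in time polynomial in $|\Omega|$ and the input length, a number $r_c$ such that*

$$\frac{2m^2}{\epsilon}\min\{2\eta,R_c(p^-)\}\ \le\ r_c\ \le\ R_c(p^+).$$

*Proof of Theorem 4.2.* With $c$ ranging over the edge capacities, compute

$$I=(1-\eta)\int_0^\infty\big(\Pr_\Omega[\phi\ge\lambda]-\eta\big)_+\,d\lambda,\qquad M=\max_c\,c\,r_c.$$

The integrand is a step function, found by solving one flow problem per scenario. Output $r=(1-\epsilon/2)I+(\epsilon/2)M$. By Theorem 4.1 and Lemma 4.3, both $I$ and $M$ are at most $\mathbb E_{p^+}\phi$, and hence so is $r$.

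For the lower bound, let $Q(\lambda)=\Pr_{p^-}[\phi\ge\lambda]$. Theorem 4.1 gives

$$I\ge(1-\eta)^2\int_0^\infty(Q-2\eta)_+\,d\lambda=(1-\eta)^2\Big(\mathbb E_{p^-}\phi-\int_0^\infty\min\{Q,2\eta\}\,d\lambda\Big).$$

A flow of value $\lambda$ requires a path whose capacities are all at least $\lambda/m$. Hence $Q(\lambda)\le R_{\lambda/m}(p^-)$, and the last integral is at most

$$m\sum_c c\,\min\{2\eta,R_c(p^-)\}\le\epsilon M/2.$$

Since $\eta\le\epsilon/4$, we conclude that $r\ge(1-\epsilon/2)(1-\eta)^2\,\mathbb E_{p^-}\phi\ge(1-\epsilon)\mathbb E_{p^-}\phi$. The time bound follows from $\log(1/\eta)=O(\gamma^{-1}\log(4m/\epsilon))$. □

## 5 Stochastic Covering and Packing

A *covering program* has positive costs $c\in\mathbb R^d$ and nonzero, nonnegative rows $a_1,\dots,a_m$. For a set $S$ of active constraints, its value is

$$f(S)=\min\{c\cdot y:\ a_j\cdot y\ge1\text{ for }j\in S,\ y\ge0\}.$$

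By duality, $f(S)$ is also the value of a packing program whose available columns are $S$. Here we need neither a perturbation nor a restriction on the sizes of the numbers.

**Theorem 5.1.** *Suppose each constraint of a covering program is active with an independent and arbitrary probability. Then $\mathbb E_pf$ can be approximated deterministically within a factor $1\pm\epsilon$, in time $\exp(O(\epsilon^{-4}\log^{12}(N/\epsilon)))$ times a polynomial in the input length, where $N=m+d$.*

*Proof.* Scale the variables so that all costs are 1. Let $w_j=f(\{j\})=1/\max_l a_{jl}$, and order the constraints so that $w_1\ge w_2\ge\cdots$. Condition on the first active constraint. There are at most $m$ cases with nonzero value, their probabilities are explicit, and the later coins remain independent. So it suffices to treat the case $p_1=1$. After scaling we have $w_1=1$, and then $1\le f\le m$.

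For $0\le\lambda\le m$, the inequality $f(S)\le\lambda$ says that the following system is feasible over $[0,m]^d$:

$$w_ja_j\cdot y\ge w_j\quad(j\in S),\qquad\sum_ly_l\le\lambda.$$

Rescale $y$ to the unit cube and divide the rows by $N^2$ to normalize it. Each row $w_ja_j$ has a coefficient equal to 1, so a violation of size $\kappa$ can be repaired at cost $\kappa$. Hence $\eta$-feasibility implies $f(S)\le\lambda+N^3\eta$. Integrating the inequalities of Corollary 3.4 over $\lambda$ gives

$$\mathbb E_{p^-}f-2N^3\eta\ \le\ \mathbb E_\Omega f\ \le\ \mathbb E_{p^+}f+2N^3\eta.$$

It remains to compare $p^\pm$ with $p$. Suppose a random subset $S'\subseteq S$ contains each element of $S$ with probability at least $e^{-\delta}$. If $y(S')$ is optimal for $S'$, then $e^\delta\,\mathbb E\,y(S')$ is feasible for $S$. So $f(S)\le e^\delta\,\mathbb Ef(S')$.

Both $p$ from $p^+$, and $p^-$ from $p$, are obtained by such a thinning. Therefore $\mathbb E_{p^+}f\le e^\delta\mathbb E_pf$ and $\mathbb E_{p^-}f\ge e^{-\delta}\mathbb E_pf$. Take $\delta=\epsilon/4$ and $\eta=\epsilon/(4N^3)$, and output $\mathbb E_\Omega f$. □

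**Corollary 5.2.** *For every fixed $\epsilon$, there are deterministic quasi-polynomial-time algorithms that approximate*

*(a) the expected maximum-weight matching of any graph with independent edge failures, within $1\pm\epsilon$;*

*(b) the expected length of the optimal tour of independently active points in any metric, within $3/2+\epsilon$.*

The proof is in the appendix.

## 6 Limits of Bounded Independence

**Logarithmic independence is necessary.** Join $s$ to $t$ by $4^{k+1}$ disjoint paths of $k+1$ edges each. On each path, independently choose a uniformly random pattern with an odd number of failures. This distribution is $k$-wise independent with marginals $1/2$, and $s$ is never connected to $t$. Yet with independent survival probability $1/3$, the connection probability is at least $1-\exp(-(4/3)^{k+1})>0.7$. So Theorems 2.1, 3.1 and 4.1 require $k=\Omega(\log m)$ for constant $\delta$ and inverse polynomial $\eta$.

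**The perturbation is necessary.** Let $n$ be large and even. Take $n^3$ middle nodes. Join each to $s$ by $n$ parallel unit edges that survive with probability $1/2$, and to $t$ by a permanent edge of capacity $n/2$. Conditioning every bundle to have an even number of survivors gives an $(n-1)$-wise independent distribution. It changes the mean flow through each middle node by

$$\Big|2^{-n}\sum_i(-1)^i\binom ni\min(i,n/2)\Big|=2^{-n}\binom{n-2}{n/2-1}=\Theta(n^{-1/2}).$$

The two total means thus differ by $\Theta(n^{5/2})$, while both standard deviations are $O(n^2)$. Here $m=\Theta(n^4)$. By Chebyshev's inequality, Theorem 4.1 with $p^\pm$ replaced by $p$ and $\eta=1/m$ would require $k=\Omega(m^{1/4})$.

## 7 Closing Remarks

We showed that the feasibility of a bounded stochastic linear program is determined by the joint laws of polylogarithmically many coins, up to a small tolerance and a small change in the probabilities. This led to deterministic approximations for flows, covering and packing programs, matchings and tours.

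Our algorithms are quasi-polynomial, and we have not optimized the exponents. We do not know whether Theorem 3.1 holds with $k=O(\delta^{-1}\log(N/\eta))$, as Theorem 2.1 does, or whether Theorem 5.1 can be made polynomial for fixed $\epsilon$. The second example of Section 6 limits only bounded independence. It leaves open whether another deterministic method can approximate the expected maximum flow without perturbing the probabilities.

## A Proofs

**Proof of Lemma 2.2:**

Discard the coins with $p_i\in\{0,1\}$. The correlation of $x_i$ and $x_i^+$ is

$$\sqrt{\frac{p_i(1-p_i^+)}{p_i^+(1-p_i)}}=e^{-\delta/2},$$

and the same holds for $x_i^-$ and $x_i$. Let $\chi_i$ and $\chi_i'$ be $x_i$ and $x_i'$ normalized to mean 0 and variance 1. Then $\mathbb E[\chi_i'\mid x_i]=e^{-\delta/2}\chi_i$. By independence, $U$ maps $\prod_{i\in B}\chi_i'$ to $e^{-\delta|B|/2}\prod_{i\in B}\chi_i$. These products form orthonormal bases, and all three claims follow. □

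**Proof of Lemma 3.2:**

The event is impossible if $p_i\in\{0,1\}$. Otherwise, it requires $\psi(G_i')-\psi(G_i)>\delta$, where $G_i'=\rho G_i+\sigma Z_i$. The standard bound $\Phi'(z)/(1-\Phi(z))\le z+1$ for $z\ge0$, together with symmetry, gives $\psi'(z)\le2(|z|+1)$.

Let $R=\sqrt{2L}\ge2$. With probability at least $1-2e^{-L}$, both $|G_i|$ and $|Z_i|$ are at most $R$. Then $|G_i'|\le\sqrt2R$ and $|G_i'-G_i|\le2\sigma R$. Between $G_i$ and $G_i'$ we have $\psi'\le4R$, so $\psi(G_i')-\psi(G_i)\le8\sigma R^2=\delta$. □

**Preliminaries for Lemma 3.3:**

Write $f=\sum_rf_r$ for the decomposition of $f$ by Hermite degree, and put $T_zf=\sum_rz^rf_r$ for complex $|z|\le1$. This operator is a contraction on $L^2$. For real $z\in[-1,1]$ it is an averaging operator, and so also a contraction on $L^\infty$.

We use two standard facts [21]. The first is hypercontractivity and its dual form: for $q\ge2$,

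$$\|f_r\|_q\le(q-1)^{r/2}\|f_r\|_2,\qquad\|f_r\|_2\le(q-1)^{r/2}\|f\|_{q/(q-1)}.\tag{5}$$

For the second, let $|\nabla^jf|$ be the Euclidean norm of the array of all $n^j$ partial derivatives of order $j$. If $f$ and its derivatives up to order $j$ are bounded, differentiating the Hermite expansion gives

$$\mathbb E|\nabla^jf|^2=\sum_r r(r-1)\cdots(r-j+1)\,\|f_r\|_2^2.\tag{6}$$

**Lemma A.1.** *For bounded real $f$, $\theta>0$ and an integer $K\ge1$, there is a real polynomial $h$ of degree less than $K$ with $\|T_{e^{-\theta}}f-h\|_4\le(\cosh\theta)^{-K}\|f\|_\infty$.*

*Proof.* Assume $\|f\|_\infty=1$. On the strip $|\operatorname{Im}\zeta|\le\pi/4$ we have $|\tanh\zeta|\le1$. So $F(\zeta)=T_{\tanh\zeta}f$ is a continuous $L^2$-valued function there, analytic in the interior, with $\|F(\zeta)\|_2\le1$. On the real axis, $\|F(\zeta)\|_\infty\le1$.

We claim that $\|F(\zeta_0)\|_4\le1$ whenever $\zeta_0=a+ib$ with $0<|b|\le\pi/8$. Take a simple function $w$ with $\|w\|_{4/3}=1$, and on its support put

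$$w_\zeta=\frac w{|w|}\,|w|^{\frac43(1-\omega/2)},\qquad\omega=\frac{\zeta-a}{2ib}.$$

Then $\|w_\zeta\|_1=1$ on the real axis, $\|w_\zeta\|_2=1$ on the line $\operatorname{Im}\zeta=2b$, and $w_{\zeta_0}=w$. The three-lines theorem applied to $\mathbb E[w_\zeta F(\zeta)]$ gives $|\mathbb E[wF(\zeta_0)]|\le1$, proving the claim.

Now let $w$ be any function with $\|w\|_{4/3}\le1$ that is orthogonal to all polynomials of degree less than $K$. The function $\chi(\zeta)=\mathbb E[wF(\zeta)]$ is bounded by 1 on $|\operatorname{Im}\zeta|<\pi/8$. It is analytic there, being a uniform limit of such functions with bounded $w$. By (5), the series $\sum z^rf_r$ converges in $L^4$ for $|z|<1/\sqrt3$, so $\chi$ has a zero of order at least $K$ at 0.

The map $\zeta\mapsto\tanh2\zeta$ takes this strip conformally onto the unit disc and fixes 0. The Schwarz lemma therefore gives $|\chi(\zeta)|\le|\tanh2\zeta|^K$. When $\tanh\zeta=e^{-\theta}$, we have $\tanh2\zeta=1/\cosh\theta$. By the Hahn–Banach theorem, the supremum of $|\chi(\zeta)|$ over $w$ is the $L^4$ distance from $F(\zeta)$ to the polynomials of degree less than $K$. □

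**Proof of Lemma 3.3:**

Let $u=T_\rho g+e^{-L}$ and $f=\sqrt u$, so that $f$ is smooth and $0<f\le\sqrt2$. We bound the derivatives of $u$, then those of $f$, and then approximate $f$ in $L^4$.

*Derivatives of $u$.* Fix a point $G$, and let $\tilde g(z)=g(\rho G+\sigma z)$. With $w=\rho v/\sigma$, a shift of the Gaussian measure gives

$$T_\rho g(G+v)=\mathbb E\big[\tilde g(Z)\,e^{w\cdot Z-|w|^2/2}\big].$$

The exponential is the generating function of the Hermite polynomials. Hence, for $j\ge1$,

$$|\nabla^ju(G)|=(\rho/\sigma)^j\sqrt{j!}\,\|\tilde g_j\|_2.$$

Apply (5) with $q=L$. Since $0\le\tilde g\le1$, $\mathbb E\tilde g\le u(G)$ and $u(G)\ge e^{-L}$, we get

$$\|\tilde g_j\|_2\le L^{j/2}\,u(G)^{1-1/L}\le e\,L^{j/2}\,u(G).$$

Put $B_j=|\nabla^ju|/(j!\,u)$ at the point $G$, and $\tau=\sigma/(4\sqrt L)$. Then $B_j\tau^j\le e\,4^{-j}$, and so $\sum_{j\ge1}B_j\tau^j\le e/3<1$.

*Derivatives of $f$.* Put $A_j=|\nabla^jf|/(j!\,f)$ at the same point. The Euclidean norm of a tensor product is the product of the norms. So Leibniz's rule applied to $f^2=u$ gives

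$$2A_j\le B_j+\sum_{i=1}^{j-1}A_iA_{j-i}.$$

The partial sums $S_j=\sum_{i=1}^jA_i\tau^i$ thus satisfy $2S_j\le1+S_{j-1}^2$, with $S_0=0$. By induction $S_j\le1$. Therefore, at every point,

$$|\nabla^jf|\le\sqrt2\;j!\,\tau^{-j}.$$

Let $R=\lceil2^{13}L^3/\sigma^2\rceil$. For $r\ge R$, we have $r(r-1)\cdots(r-L+1)\ge(R/2)^L$. So (6) with $j=L$ yields

$$\sum_{r\ge R}\|f_r\|_2^2\le2\Big(\frac{32L^3}{\sigma^2R}\Big)^L\le2\cdot256^{-L}.$$

*Approximation in $L^4$.* Let $\theta=1/(256R)$ and $\Delta=(\mathrm{Id}-T_{e^{-\theta}})^Lf$. Splitting the Hermite expansion at degree $R$ gives

$$\|\Delta\|_2^2=\sum_r(1-e^{-\theta r})^{2L}\|f_r\|_2^2\le2(\theta R)^{2L}+2\cdot256^{-L}\le4\cdot256^{-L}.$$

Also $\|\Delta\|_\infty\le2^L\sqrt2$. Hence $\|\Delta\|_4^4\le\|\Delta\|_\infty^2\|\Delta\|_2^2\le8\cdot64^{-L}$, and $\|\Delta\|_4\le2e^{-L}$.

By the binomial theorem, $f-\Delta=T_{e^{-\theta}}f'$ for a function $f'$ with $\|f'\|_\infty\le2^L\sqrt2$. Apply Lemma A.1 to $f'$ with $K=\lceil6L/\theta^2\rceil=O(L^7/\sigma^4)$. Since $\ln\cosh\theta\ge\theta^2/3$ for $\theta\le1$, we obtain $h$ with

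$$\|f-\Delta-h\|_4\le e^{-2L}\,2^L\sqrt2\le e^{-L}.$$

Thus $\|f-h\|_4\le3e^{-L}$, and

$$\|u-h^2\|_2\le\|f-h\|_4\,\|f+h\|_4\le3e^{-L}\big(2\sqrt2+3e^{-L}\big)\le10e^{-L}.$$

Since $u-T_\rho g=e^{-L}$, the lemma follows. □

**Proof of Lemma 4.3:**

We use three facts about increasing events of independent coins [13]. Harris's inequality says that the probability of their intersection is at least the product of their probabilities. The BK inequality says that the probability that two of them occur on disjoint sets of coins is at most that product.

The third fact is that $\Pr_{q^a}[E]\le\Pr_q[E]^a$ for $a\ge1$, where the power $q^a$ is taken in each coordinate. It follows by induction on the coins from

$$q^au^a+(1-q^a)v^a\le(qu+(1-q)v)^a\qquad(u\ge v\ge0),$$

which holds by convexity of $z^a$.

Keep only the edges of capacity at least $c$. Let $p'$ be obtained from $p$ by multiplying the odds by $e^{-\delta/2}$. Write $u\to v$ if $u$ reaches $v$, and put

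$$\tau(u,v)=\Pr_{p'}[u\to v],\qquad w(u,v)=\big(\Pr_\Omega[u\to v]-\eta\big)_+.$$

Theorem 4.1, with unit capacities and $\lambda=1$, gives $\tau(u,v)-2\eta\le w(u,v)\le\Pr_{p^+}[u\to v]$. Let $r_c$ be the largest product of the weights $w$ along a sequence of nodes from $s$ to $t$. This is a shortest path computation. Harris's inequality gives $r_c\le R_c(p^+)$.

For the lower bound, let $R=\tau(s,t)$, which we may assume is positive. Suppose $0<\tau(u,t)<\beta$, and let $W=\{v:\tau(u,v)\ge\beta\}$. Split a simple path from $u$ to $t$ at its first node outside $W$. There are at most $m$ choices for this node, so by the BK inequality one of them, $v$, satisfies

$$\tau(u,t)\le m\,\tau(u,v)\,\tau(v,t).$$

We have $\tau(u,v)<\beta$. Since an edge leads from $W$ to $v$, Harris's inequality also gives $\tau(u,v)\ge\beta p_{\min}/2$.

Start at $u=s$ and repeat this step from $v$. Because $m\beta<1$, the value $\tau(\cdot,t)$ strictly increases. So after some number $\ell\ge0$ of steps we reach a node where it is at least $\beta$, and we finish with one step to $t$.

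Let $P$ be the product of the $\ell+1$ values of $\tau$ along this sequence. Then $R\le m^\ell P\le(m\beta)^\ell=(2m)^{-\ell/\gamma}$. Every factor of $P$ is at least $\beta p_{\min}/2\ge4\eta$, so replacing $\tau$ by $w$ loses at most a factor 2 in each. Therefore

$$r_c\ge2^{-\ell-1}P\ge\tfrac12R\,(2m)^{-\ell}\ge\tfrac12R^{1+\gamma}.$$

For $0<q<1$ and $a\ge1$, the derivative in $a$ of the log-odds of $q^a$ has absolute value

$$\frac{\ln(1/q)}{1-q^a}\le1+\ln(1/q).$$

By the choice of $\gamma$, raising $p'_e$ to the power $1+3\gamma$ thus lowers its log-odds by at most $\delta/2$. Hence $p^-\le(p')^{1+3\gamma}$, and the third fact gives $R_c(p^-)\le R^{1+3\gamma}$. Finally, $(1+3\gamma)(1-\gamma)\ge1+\gamma$, so

$$\min\{2\eta,R_c(p^-)\}\le(2\eta)^\gamma R_c(p^-)^{1-\gamma}\le(2\eta)^\gamma R^{1+\gamma}\le\frac{\epsilon}{2m^2}\,r_c.\qquad\square$$

**Proof of Corollary 5.2:**

(a) Delete the edges of nonpositive weight. Consider the packing program with the degree constraints and the constraints $z(E(W))\le(|W|-1)/2$ for odd node sets $W$ with $3\le|W|\le1/\epsilon$. On $n$ nodes it has size $n^{O(1/\epsilon)}$, and its available columns are the surviving edges.

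Multiplying a solution by $1-\epsilon$ makes it satisfy all odd-set constraints, so it lies in the matching polytope [9]. Thus the maximum matching weight is between $1-\epsilon$ and 1 times the value of the program. Apply Theorem 5.1 to the dual program and rescale $\epsilon$.

(b) Sets of at most one point contribute zero. Condition on the first active point $o$, and on the active point farthest from $o$, breaking ties by index. There are at most $n^2$ cases, and in each the undetermined coins remain independent. Delete the points known to be inactive, and scale so that the farthest distance from $o$ is 1.

Let $f(S)$ be the minimum cost of edge capacities in $[0,2]$ that support, separately for each $v\in S\setminus\{o\}$, a flow of value 2 from $v$ to $o$. By the parsimonious property [12], $f(S)$ equals the Held–Karp bound of $S$. The optimal tour therefore has length between $f(S)$ and $\frac32f(S)$ [26]. Also $2\le f(S)\le2n$.

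With flow variables, the condition $f(S)\le\lambda$ is a program of size $O(n^3)$ with polynomially bounded data, in which the demand of $v$ is attached to the coin of $v$. If all its constraints hold within $\kappa$, then the capacities support a flow of $2-O(n^2\kappa)$ from each active $v$. Buying the shortfall on the edges $vo$ costs $O(n^3\kappa)$ in total.

The thinning argument also applies. The capacities $e^\delta\,\mathbb E\,y(S')$, truncated at 2, give value at least 2 to every cut separating a point of $S$ from $o$. So the proof of Theorem 5.1, with $\eta=\epsilon/n^{O(1)}$, approximates $\mathbb E_pf$ within $1\pm\epsilon$. Rescaling $\epsilon$ completes the proof. □
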